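\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title[The Park--Sandberg theorem on a grid]
{The Park--Sandberg density theorem on a grid:\\
counterexamples, decay conditions and radial kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Park and Sandberg, the translates and dilates of a kernel $\phi\in L^1\cap L^p$ with non-zero integral span a dense subspace of $L^p(\R^n)$, $1\le p<\infty$. We show that for $p>1$ this fails once the parameters are restricted to a grid $\phi(a^jx-bk)$, however close $a$ is to $1$ and $b$ is to $0$. The kernel, which depends on the grid and on $p$, can be a bounded, continuous and positive probability density. For $a=2$ we find the exact decay that restores the theorem: a bounded, doubling, radial decreasing majorant does so if and only if it is integrable. We also determine the Herz spaces of kernels that do so. Radial kernels behave differently when $n\ge2$: they need no decay assumption if $p\le\max(2,n-2)$, while radial counterexamples exist if $p>n+1$. Apart from the statement on Herz spaces, the results are proved for variable exponents.
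\end{abstract}

\maketitle

\section{Introduction}

A \emph{radial basis function network} is a finite linear combination of functions $\phi((x-z)/\sigma)$ with centres $z\in\R^n$ and widths $\sigma>0$. Despite the name, the kernel $\phi$ is usually not required to be radial. Such a network can be fitted to data in two ways:
\begin{itemize}
\item \textbf{Free parameters.} The centres and the widths are trained together with the coefficients.
\item \textbf{Parameters on a grid.} The widths form a geometric sequence, and the centres of each width form a lattice with mesh proportional to that width. Only the coefficients are trained.
\end{itemize}
In both cases one first has to know that the available networks are dense in the norm that measures the error.

For free parameters, Park and Sandberg \cite{PS91,PS93} proved density in $L^p(\R^n)$, $1\le p<\infty$, for every kernel satisfying
\begin{equation}\label{eq:PS}
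\phi\in L^1\cap L^p,\qquad \int_{\R^n}\phi(x)\dd x\ne0 .
\end{equation}
Izuki, Noi, Sawano and Tanaka \cite{INST} took up this theorem in Lebesgue spaces with variable exponent, where the error criterion may change from region to region, and in Herz spaces. Related density theorems for networks with free parameters are found in \cite{CO,NS}.

For parameters on a grid, the set of networks is
\[
S_{a,b}(\phi)={\rm span}\{\phi(a^j\cdot{}-bk)\,:\,j\in\Z,\ k\in\Z^n\},\qquad a>1,\ b>0 .
\]
When $p=1$, condition \eqref{eq:PS} still gives density \cite{Bruna,BL}. For $p>1$ the known theorems ask for more. Filippov and Oswald \cite{FO} treated $a=2$ under the assumption $\phi(x)=O(|x|^{-n-\varepsilon})$ at infinity. Bui and Laugesen \cite{BL} allowed general dilations and assumed only that the periodization of $|\phi|$ is locally in $L^p$. This leaves the question whether any assumption beyond \eqref{eq:PS} is needed. We know of no earlier answer, even for $p=2$.

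We answer this question and determine how much has to be added. For a constant exponent $1<p<\infty$ the results are as follows.
\begin{itemize}
\item For every $a>1$ and $b>0$ there is a bounded, continuous, positive probability density $\phi$ such that $S_{a,b}(\phi)$ is not dense in $L^p$ (Theorem \ref{thm:A}).
\item Let $\Phi$ be bounded, doubling and radial decreasing. Then $S_{2,b}(\phi)$ is dense for all $\phi$ satisfying \eqref{eq:PS} and $|\phi|\le\Phi$ if and only if $\Phi\in L^1$ (Theorem \ref{thm:B}). For example, decay of order $|x|^{-n}/\log|x|$ is not enough. Theorem \ref{thm:Herz} is the corresponding statement for kernels in Herz spaces.
\item For radial kernels and $n\ge2$, condition \eqref{eq:PS} alone gives density if $p\le\max(2,n-2)$, and does not if $p>n+1$ (Theorem \ref{thm:C}). We do not decide the range in between.
\end{itemize}
In particular, for the mean squared error and radial kernels, the Park--Sandberg theorem holds on a grid exactly when $n\ge2$.

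Since Cybenko \cite{Cybenko}, density theorems have commonly been proved by showing that no non-zero functional annihilates all networks. For the negative results we construct such a functional. The mechanism is aliasing. The kernel contains thin, rapidly oscillating parts, which are negligible in $L^1$ but whose lattice translates add up to something large in $L^p$. Through these parts, the response of the networks to a given function can be cancelled by a much smaller function of higher frequency, and this step can be iterated.

Our notation is the following.
\begin{itemize}
\item $B(R)=\{x\in\R^n:|x|\le R\}$, $Q=[0,1)^n$, and $\chi_E$ is the characteristic function of $E$. The space $C_0$ consists of the continuous functions that vanish at infinity. For a radial function $f$ we write $f(s)$ for its value on $|x|=s$.
\item $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\dd x$, and $\spec f$ is the support of $\hat f$.
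\item $\langle f,g\rangle=\int fg\dd x$ and $f_{j,k}(x)=f(a^jx-k)$.
\item Kernels are real-valued. Auxiliary functions may be complex-valued.
\end{itemize}

Section \ref{s2} contains the preliminaries, and Section \ref{s3} contains the theorems and their proofs.

\section{Preliminaries}\label{s2}

Section \ref{s2.1} recalls variable exponents and Section \ref{s2.2} concerns band-limited functions. Section \ref{s2.3} gives the sufficient condition of Bui and Laugesen in the form we need.

\subsection{Lebesgue spaces with variable exponent}\label{s2.1}

An exponent is any measurable function $p(\cdot):\R^n\to[1,\infty]$. No continuity is assumed. Its essential infimum and supremum are $p_-$ and $p_+$, and $p'(\cdot)$ is the pointwise conjugate exponent.

\begin{definition}
The space $L^{p(\cdot)}$ consists of the measurable $f$ for which
\[
\|f\|_{L^{p(\cdot)}}=\inf\Big\{\lambda>0:\int_{\{p<\infty\}}|f(x)/\lambda|^{p(x)}\dd x+\|f/\lambda\|_{L^\infty(\{p=\infty\})}\le1\Big\}
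\]
is finite.
\end{definition}

\begin{lemma}[Chapter 2 in \cite{CF}]\label{lem:var}
There are continuous embeddings
\[
L^{p_-}\cap L^{p_+}\subset L^{p(\cdot)}\subset L^{p_-}+L^{p_+}.
\]
If $p_+<\infty$, every bounded linear functional on $L^{p(\cdot)}$ has the form $\langle\cdot,g\rangle$ with $g\in L^{p'(\cdot)}$.
\end{lemma}

\begin{remark}\label{rem:red}
We use two consequences repeatedly.
\begin{enumerate}
\item Suppose that a non-zero $g\in L^{(p_-)'}\cap L^{(p_+)'}$ annihilates $S_{a,b}(\phi)$. Then any $f\in C_{\rm c}^\infty$ with $\langle f,g\rangle\ne0$ lies outside the closure of $S_{a,b}(\phi)$ in $L^{p(\cdot)}$.
\item The map $f\mapsto f(b\,\cdot)$ is an isomorphism of $L^{p(\cdot)}$ onto $L^{p(b\,\cdot)}$, and it carries $S_{a,b}(\phi)$ onto $S_{a,1}(\phi(b\,\cdot))$. The hypotheses of our theorems are stable under this change, so \emph{we take $b=1$ in all proofs}.
\end{enumerate}
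\end{remark}

\subsection{Band-limited functions}\label{s2.2}

Fix a real radial Schwartz function $\rho$ with $\hat\rho=1$ on $B(1/4)$ and $\spec\rho\subset B(1/2)$. Write $\rho_\sigma=\sigma^{-n}\rho(\cdot/\sigma)$.

\begin{lemma}\label{lem:band}
Let $H\in L^1$ and $1\le s<\infty$.
\begin{enumerate}
\item[{\rm(1)}] If $\spec H\subset B(1/4)$, then $\sum_{k\in\Z^n}|H(x+k)|^s\le C\|H\|_s^s$ for all $x$. Hence $\|Hv\|_s\le C\|H\|_s\|v\|_{L^s(Q)}$ for every $\Z^n$-periodic $v$.
\item[{\rm(2)}] Let $\spec H\subset B(R)$. If $v$ is a trigonometric polynomial with constant term $v_0$ whose other frequencies lie outside $B(R)$, then $\int Hv=v_0\int H$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1) we have $H=H*\rho$, so $|H|^s\le C|H|^s*|\rho|$, and $\sum_k|\rho(\cdot+k)|$ is bounded. Assertion (2) follows by integrating term by term.
\end{proof}

\subsection{Periodization}\label{s2.3}

Put $Pf(x)=\sum_{k\in\Z^n}f(x+k)$. For $1\le s<\infty$, H\"older's inequality gives
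$|\sum_kc_k\phi(x-k)|^s\le(P|\phi|(x))^{s-1}\sum_k|c_k|^s|\phi(x-k)|$. Therefore
\begin{equation}\label{eq:synth}
\Big\|\sum_kc_k\phi(\cdot-k)\Big\|_s\le\|c\|_{\ell^s}\,\big\|P|\phi|\big\|_{L^s(Q)} .
\end{equation}
For constant exponents the next lemma is due to Bui and Laugesen \cite{BL}.

\begin{lemma}\label{lem:BL}
Let $a>1$ and $p_+<\infty$. If $P|\phi|\in L^{p_+}(Q)$ and $\int\phi\ne0$, then $S_{a,1}(\phi)$ is dense in $L^{p(\cdot)}$.
\end{lemma}

\begin{proof}
We have $\phi_{j,k}\in L^1\cap L^{p_+}\subset L^{p(\cdot)}$. Let $g\in L^{p'(\cdot)}\subset L^{(p_+)'}+L^\infty$ and $f\in C_{\rm c}$. We claim that
\begin{equation}\label{eq:weak}
\lim_{j\to\infty}\Big\langle\sum_kf(a^{-j}k)\phi_{j,k},\,g\Big\rangle=\langle f,g\rangle\int\phi .
\end{equation}
By \eqref{eq:synth} with $s=1$ and $s=p_+$, the expressions on both sides are bounded by $C_{f,g}\|P|\phi|\|_{L^{p_+}(Q)}$, uniformly in $j\ge0$. By dominated convergence we may therefore assume that $\phi$ is bounded and compactly supported. Then the sums in \eqref{eq:weak} are uniformly bounded and supported in a fixed ball, so we may also assume $g\in C_{\rm c}$. In this case \eqref{eq:weak} is the convergence of Riemann sums.

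If $g$ annihilates $S_{a,1}(\phi)$, then \eqref{eq:weak} gives $g=0$. The Hahn--Banach theorem finishes the proof.
\end{proof}

\section{Main results}\label{s3}

Section \ref{s3.1} gives the counterexample on an arbitrary grid. Section \ref{s3.2} finds the exact decay condition on the dyadic grid, and Section \ref{s3.3} applies it to Herz spaces. Section \ref{s3.4} treats radial kernels.

\subsection{Park--Sandberg \cite{PS93} (1993) on a grid}\label{s3.1}

\begin{theorem}\label{thm:A}
Let $n\ge1$, $a>1$, $b>0$ and $1<p_0<\infty$. There exist an even, strictly positive $\phi\in C_0\cap L^1$ with $\int\phi=1$ and a function $f\in C_{\rm c}^\infty$ with the following property. For every exponent with $p_-\ge p_0$, the function $f$ lies outside the closure of $S_{a,b}(\phi)$ in $L^{p(\cdot)}$.
\end{theorem}

The uniform norm is included. By Lemma \ref{lem:BL}, one cannot take $p_0=1$. The proof uses the following lemma, which we shall apply again in Section \ref{s3.4}.

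\begin{lemma}\label{lem:crit}
Let $1<r<\infty$. Let $A_{-1},A_0,A_1,\dots$ be closed annuli centred at the origin, with non-empty interiors, such that the sets $a^jA_i$ $(j\in\Z,\ i\ge-1)$ are pairwise disjoint. Let
\[
\phi=\omega+\psi_*+\sum_{i\ge0}\psi_i
\]
be bounded, where all terms are even and integrable and $\sum\|\psi_i\|_1<\infty$. Assume the following.
\begin{enumerate}
\item[{\rm(i)}] $\spec\omega\subset B(1/4)$ and $\spec\psi_i\subset A_i$, and $\hat\psi_*$ vanishes on every $a^jA_i$.
\item[{\rm(ii)}] For each $i\ge0$ and each $H\in L^1$ with $\spec H\subset B(a^{-i}/4)$, there is $G\in L^1$ with $\spec G\subset A_i$ such that
\[
G*\psi_i=H\ \text{ on }\Z^n,\qquad \|G\|_s\le\eta_i\|H\|_s\quad(s=1,r).
\]
\item[{\rm(iii)}] $4\|\omega\|_1\sum_i\eta_i\le1$.
\end{enumerate}
Then some non-zero $g\in L^1\cap L^r$ annihilates $S_{a,1}(\phi)$.
\end{lemma}

\begin{proof}
Put $\psi=\phi-\omega\in L^1\cap L^\infty$ and $\|h\|=\|h\|_1+\|h\|_r$. Call $h\in L^1$ a \emph{piece} if $\spec h\subset\{\lambda\le|\xi|\le a\lambda\}$ for some $\lambda>0$.

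Given a piece $h$, put $H_j=h(a^{-j}\cdot)*\omega$, so that
$\langle h,\omega_{j,k}\rangle=a^{-jn}H_j(k)$.
Let $j_0$ be the least integer with $a^{-j_0}\lambda\le1/4$. Then $H_j=0$ for $j<j_0$. For $j\ge j_0$ we have
\[
\spec H_j\subset B(a^{-i(j)}/4),\qquad i(j)=\max(j-j_0-1,0).
\]
Let $G_j$ be the function that (ii) gives for $H_j$ and $i(j)$, and put $h_j=-G_j(a^j\cdot)$. This is a piece with spectrum in $a^jA_{i(j)}$, and $\|h_j\|\le\eta_{i(j)}\|\omega\|_1\|h\|$.

By (i) and Plancherel's theorem, $\langle h_j,\psi_{j',k}\rangle=0$ for $j'\ne j$, while
\[
\langle h_j,\psi_{j,k}\rangle=-a^{-jn}\,G_j*\psi_{i(j)}(k)=-a^{-jn}H_j(k).
\]
Each index $i$ occurs at most twice as $i(j)$. Hence, by (iii),
\begin{equation}\label{eq:step}
\sum_{l\ge j_0}\|h_l\|\le\frac12\|h\|,\qquad
\Big\langle\sum_{l\ge j_0}h_l,\psi_{j,k}\Big\rangle=-\langle h,\omega_{j,k}\rangle\quad\text{for all }j,k .
\end{equation}

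Let $g_0\ne0$ be a Schwartz function with spectrum in $A_{-1}$. It is a piece, and $\langle g_0,\psi_{j,k}\rangle=0$ for all $j,k$. Suppose that $g_m$ has been written as a sum of pieces of total norm at most $2^{-m}\|g_0\|$. Apply \eqref{eq:step} to each of them, and let $g_{m+1}$ be the sum of all the new pieces. Then
$\langle g_{m+1},\psi_{j,k}\rangle=-\langle g_m,\omega_{j,k}\rangle$.

The series $g=\sum_mg_m$ converges in $L^1\cap L^r$, and summing over $m$ gives $\langle g,\phi_{j,k}\rangle=0$. Finally $\hat g=\hat g_0$ on $A_{-1}$, so $g\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Put $r=p_0'$. We first construct concentrated periodic functions whose frequencies avoid a set invariant under dilation by $a$.

Let $\vartheta$ be a Fej\'er mean of $\chi_{[-1/4,1/4]}$ on $\R/\Z$, of order $d\ge1$. It is even, $0<\vartheta\le1$ and $\int_0^1\vartheta=1/2$. The number $\kappa=\int_0^1\vartheta^2$ tends to $1/2$ as $d\to\infty$. Fix $d$ so that
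\[
\tau:=2^{-1-1/r}/\kappa<1 .
\]
Choose a non-degenerate compact interval $J\subset(1,a)$ and $0<\delta<1$ such that $\bigcup_{j\in\Z}a^jJ$ does not meet $[m-\delta,m+\delta]$ for $m=1,\dots,d$. Choose integers $l_1<l_2<\cdots$ such that $N_c=\lfloor a^{l_c}\rfloor$ satisfies
\[
2d\,(1+N_1+\dots+N_{c-1})\le\delta N_c\qquad(c\ge1).
\]
With a large integer $q$ to be fixed below, put
\[
q_i=q+\lfloor\sqrt i\rfloor,\qquad v_i(x)=\prod_{c=1}^{q_i}\vartheta(N_cx_1)\qquad(i\ge0).
\]
By the growth of $N_c$, the mean of $v_i$ is $2^{-q_i}$ and the mean of $v_i^2$ is $\kappa^{q_i}$. If $\xi$ is within distance $1/4$ of a non-zero frequency of $v_i$, then $|\xi|\in a^{l_c}[m-\delta,m+\delta]$ for some $c$ and some $1\le m\le d$. For such $\xi$ we therefore have
\begin{equation}\label{eq:avoid}
|\xi|\notin\bigcup_{j\in\Z}a^jJ .
\end{equation}

Take disjoint non-degenerate compact intervals $J_{-1},J_0,J_1,\ldots\subset J$, and let $A_{-1}=\{|\xi|\in J_{-1}\}$. For $i\ge0$ let $A_i=\{|\xi|\in a^lJ_i\}$, where $l=l(i)$ is so large that $a^lJ_i$ contains $[\nu_i-\deg v_i-1,\ \nu_i+\deg v_i+1]$ for some integer $\nu_i$. Put
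\[
u_i(x)=v_i(x)\cos(2\pi\nu_ix_1).
\]
Since $\nu_i>\deg v_i$, the mean of $u_i^2$ is $\kappa^{q_i}/2$.

Let $W$ be a large multiple of $(1+|\cdot|)^{-n-1}*(\rho_4)^2$. Then $W\in C_0\cap L^1$ is even, $\spec W\subset B(1/4)$, and $W>|\rho|$. Write $W_\sigma=\sigma^{-n}W(\cdot/\sigma)$ and define
\[
\phi=\sum_{i\ge0}M_i\,(W_{a^i}v_i+\rho_{a^i}u_i),\qquad M_i=\frac{2^{q_i}}{(i+1)^2}.
\]
Each term is even and strictly positive. The $i$th term is bounded by $CM_ia^{-in}$, and by Lemma \ref{lem:band}(2) its integral is $(i+1)^{-2}\int W$. Hence $\phi\in C_0\cap L^1$.

We apply Lemma \ref{lem:crit} with
\[
\omega=\sum_i\frac{W_{a^i}}{(i+1)^2},\qquad
\psi_*=\sum_iM_iW_{a^i}(v_i-2^{-q_i}),\qquad
\psi_i=M_i\rho_{a^i}u_i .
\]
All series converge absolutely in $L^1$, and $\|\omega\|_1$ does not depend on $q$. Condition (i) follows from \eqref{eq:avoid} and the choice of $\nu_i$.

For $H$ as in (ii), put $G=2M_i^{-1}\kappa^{-q_i}Hu_i$. Its spectrum lies in $A_i$. Since $u_i$ is even and periodic, Lemma \ref{lem:band}(2) gives, for $k\in\Z^n$,
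\[
G*\psi_i(k)=\frac2{\kappa^{q_i}}\int H(x)\rho_{a^i}(k-x)u_i(x)^2\dd x=H*\rho_{a^i}(k)=H(k).
\]
For $s=1,r$ we have $\|u_i\|_{L^s(Q)}\le\|v_i\|_{L^r(Q)}\le2^{-q_i/r}$. By Lemma \ref{lem:band}(1), condition (ii) holds with $\eta_i=C(i+1)^2\tau^{q_i}$, where $C$ is independent of $i$ and $q$. Thus (iii) holds when $q$ is large.

We obtain a non-zero annihilator $g\in L^1\cap L^{p_0'}$. It remains to normalize $\phi$ and to use Remark \ref{rem:red}(1).
\end{proof}

\subsection{Filippov--Oswald \cite{FO} (1995): the exact decay condition}\label{s3.2}

In this section $a=2$.

\begin{definition}
A \emph{doubling majorant} is a bounded function $\Phi:\R^n\to(0,\infty)$ that is a non-increasing function of $|x|$ and satisfies $\Phi(x)\le C\Phi(2x)$.
\end{definition}

\begin{theorem}\label{thm:B}
Let $b>0$, let $1<p_-\le p_+<\infty$, and let $\Phi$ be a doubling majorant. The following conditions are equivalent.
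\begin{enumerate}
\item[{\rm(i)}] $S_{2,b}(\phi)$ is dense in $L^{p(\cdot)}$ for every $\phi\in L^1$ with $|\phi|\le\Phi$ and $\int\phi\ne0$.
\item[{\rm(ii)}] $\Phi\in L^1$.
\end{enumerate}
If $\Phi\notin L^1$, then {\rm(i)} already fails for a kernel in $C_0$.
\end{theorem}

Kernels with a bounded integrable radial decreasing majorant form the class $\mathcal{RB}$ of \cite[Section 3.4]{INST}. The theorem says that no doubling majorant allows one to go beyond this class.

In Lemma \ref{lem:crit} every scale has its own correction. When $\int\Phi$ diverges very slowly this is too expensive, and one correction must serve many consecutive scales. The next lemma achieves this by means of a Rokhlin tower for the doubling map. Operators that carry one affine system to another also appear in wavelet theory \cite{DL}. For an interval $J\subset(1,2)$, write $\Gamma(J)=\{\xi:|\xi|\in\bigcup_{l\in\Z}2^lJ\}$.

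\begin{lemma}\label{lem:tower}
Let $0<\varepsilon\le1/2$, let $J\subset(1,2)$ be a non-degenerate compact interval, and let $w$ be a Schwartz function with $\spec w\subset B(1/4)\setminus\{0\}$. There are a real $\Z^n$-periodic trigonometric polynomial $u$ and a bounded operator $U$ on $L^2$ with the following properties.
\begin{enumerate}
\item[{\rm(1)}] $|u|\le2$ and $\|u\|_{L^1(Q)}\le2\varepsilon$.
\item[{\rm(2)}] The Fourier transforms of $wu$ and of every $Uh$ vanish outside $\Gamma(J)$.
\item[{\rm(3)}] $\langle Uh,(wu)_{j,k}\rangle=\langle h,w_{j,k}\rangle$ for all $h\in L^2$, $j\in\Z$ and $k\in\Z^n$.
\item[{\rm(4)}] For $1<r<\infty$ and $h\in L^2\cap L^r$ we have $\|Uh\|_r\le C_r\varepsilon^{-\theta_r}\|h\|_r$. Here $C_r$ and $\theta_r<1$ depend only on $n$ and $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $L\ge2$ so large that $T=\lfloor\varepsilon2^L\rfloor$ satisfies $T\ge1$ and $\spec w\subset\{|\xi|\ge2^{-T}\}$. Then $\varepsilon/2\le T2^{-L}\le\varepsilon$.

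Let $Dy=2y$ on $\R/\Z$, and let $I=[2^{-L},2^{1-L})$. Its points are those whose first $L$ binary digits are $0\cdots01$. Hence $|I\cap D^{-t}I|$ equals $0$ for $1\le t<L$ and equals $|I|^2$ for $t\ge L$. The set
\[
E=I\setminus\bigcup_{t=1}^TD^{-t}I
\]
is a finite union of intervals with $|E|\ge|I|/2$, and the sets $D^{-t}E$, $0\le t<T$, are disjoint. Take a continuous function between $0$ and $\chi_E$ whose square has integral at least $|E|/2$. Approximating it uniformly, we obtain a real trigonometric polynomial $v$ with
\begin{equation}\label{eq:v}
\sum_{t=0}^{T-1}|v(2^ty)|\le2,\qquad T\int_0^1|v|\le2\varepsilon,\qquad \kappa:=T\int_0^1v^2\ge\frac{\varepsilon}{10}.
\end{equation}

Put $N=2^{T+3}$ and $N'=N\deg v+2^{T+1}$. Choose integers $\nu$ and $l_0$ with $[\nu-N',\nu+N']\subset2^{l_0}J$, and define
\[
e(x)=v(Nx_1)\cos(2\pi\nu x_1),\qquad u(x)=\sum_{t=0}^{T-1}e(2^tx).
\]
Then (1) follows from \eqref{eq:v}. The constant term of $e^2$ is $\kappa/(2T)$, and its other frequencies lie outside $B(2^{T+2})$. By Lemma \ref{lem:band}(2),
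\begin{equation}\label{eq:mean}
\int F(x)e(2^lx)^2\dd x=\frac{\kappa}{2T}\int F\qquad\text{if }F\in L^1,\ \spec F\subset B(2^{l+T+2}).
\end{equation}

For $m\in\Z$ let $\Delta_m$ be the Fourier multiplier with symbol
\[
\hat\rho(2^{-(m+1)T-2}\xi)-\hat\rho(2^{-(m-2)T}\xi).
\]
This symbol equals $1$ for $2^{(m-2)T}\le|\xi|\le2^{(m+1)T}$ and is supported in $B(2^{(m+1)T+1})$. The symbols have boundedly overlapping supports and satisfy the Mikhlin estimates, both uniformly in $T$. With $m(l)=\lfloor l/T\rfloor$, define
\[
Uh=\frac2\kappa\sum_{l\in\Z}(\Delta_{m(l)}h)\,e(2^l\cdot).
\]
We have $\spec\Delta_{m(l)}h\subset B(2^{l+T+1})$, so the $l$th term has spectrum in $\{|\xi|\in2^{l+l_0}J\}$. The terms are therefore orthogonal, and \eqref{eq:mean} gives
\begin{equation}\label{eq:U2}
\|Uh\|_2^2=\frac2\kappa\sum_m\|\Delta_mh\|_2^2\le\frac C\varepsilon\|h\|_2^2 .
\end{equation}

By periodicity, $(wu)_{j,k}=\sum_{l=j}^{j+T-1}w_{j,k}\,e(2^l\cdot)$. Here too the $l$th term has spectrum in $\{|\xi|\in2^{l+l_0}J\}$. This proves (2), and it shows that only terms with equal $l$ contribute in (3). For $j\le l<j+T$, the spectrum of $w_{j,k}$ lies in $\{2^{j-T}\le|\xi|\le2^j\}$, so $\Delta_{m(l)}w_{j,k}=w_{j,k}$. By \eqref{eq:mean},
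\[
\langle Uh,(wu)_{j,k}\rangle=\frac2\kappa\sum_{l=j}^{j+T-1}\frac\kappa{2T}\langle\Delta_{m(l)}h,w_{j,k}\rangle=\langle h,w_{j,k}\rangle .
\]

Finally, \eqref{eq:v} gives $\sum_{l:\,m(l)=m}e(2^lx)^2\le4$ for each $m$. For $1<r<\infty$, the Littlewood--Paley inequality yields
\[
\|Uh\|_r\le\frac{C_r}\kappa\Big\|\Big(\sum_m|\Delta_mh|^2\Big)^{1/2}\Big\|_r\le\frac{C_r}\varepsilon\|h\|_r .
\]
The last step uses Khintchine's inequality and the Mikhlin theorem for $\sum\pm\Delta_m$; see \cite{Grafakos} for these tools. For a given $r$, interpolate between \eqref{eq:U2} and this estimate at an exponent farther from $2$. This gives (4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
If $\Phi\in L^1$, then $P\Phi$ is bounded, and Lemma \ref{lem:BL} gives (i).

Let $\Phi\notin L^1$. We may assume that $\Phi$ tends to $0$ at infinity, since otherwise we can replace it by a small multiple of $(1+|x|)^{-n}$. For $m\ge1$ put
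\[
\beta_m=2^{mn}\big(\Phi(2^m)-\Phi(2^{m+1})\big)\ge0 .
\]
Summation by parts shows that $\sum\beta_m=\infty$. Moreover,
\begin{equation}\label{eq:maj}
\sum_{m\ge1}\beta_m|\rho_{2^m}(x)|\le C\Phi(x),
\end{equation}
and the series converges uniformly. Indeed, the terms with $2^m>|x|$ are bounded by a telescoping sum. For the other terms we use the doubling property and the rapid decay of $\rho$.

Let $X=L^2\cap L^{(p_-)'}\cap L^{(p_+)'}$, and let $\theta<1$ be the largest of the numbers $\theta_r$ for these three exponents. Fix $M>1$ with $(2M)^\theta<M$. Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ with $\sum_{m\in I_i}\beta_m\ge M^i$. After decreasing some $\beta_m$, we have equality for every $i$, and \eqref{eq:maj} persists. Put
\[
\omega_i=M^{-i}\sum_{m\in I_i}\beta_m\rho_{2^m},\qquad w_i=\omega_i-\omega_{i+1}.
\]
Then $\hat\omega_i=1$ near $0$, $\spec\omega_i\subset B(1/4)$, $\|\omega_i\|_1\le\|\rho\|_1$, and $\|\omega_i\|_2\to0$. In particular $\sum_iw_i=\omega_1$ in $L^2$.

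Choose disjoint non-degenerate compact intervals $J_0,J_1,\ldots\subset(1,2)$. For $i\ge1$ let $u_i$ and $U_i$ be given by Lemma \ref{lem:tower} for $w_i$, $J_i$ and $\varepsilon_i=(2M)^{-i}$. Define
\[
\psi=\sum_{i\ge1}M^iw_iu_i,\qquad U=\sum_{i\ge1}M^{-i}U_i .
\]
By \eqref{eq:maj}, the first series converges uniformly and $|\psi|\le C\Phi$. By Lemma \ref{lem:band}(1), its $i$th term has $L^1$ norm at most $C2^{-i}$. Thus it also converges in $L^1$ and $L^2$, and $\int\psi=0$. The second series converges in the operator norm of $X$, because $\sum M^{-i}(2M)^{i\theta}<\infty$.

The sets $\Gamma(J_i)$ are disjoint. Hence properties (2) and (3) give
\begin{equation}\label{eq:inter}
\langle Uh,\psi_{j,k}\rangle=\sum_{i\ge1}\langle h,(w_i)_{j,k}\rangle=\langle h,(\omega_1)_{j,k}\rangle\qquad(h\in X).
\end{equation}
Choose $\gamma>0$ with $\gamma\|U\|_{X\to X}<1$, and put $\phi=\psi+\gamma\omega_1$. Then $\phi\in C_0\cap L^1$, $|\phi|\le C\Phi$ and $\int\phi=\gamma$.

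Let $h\ne0$ be a Schwartz function with spectrum in $\{|\xi|\in J_0\}$, and let $g=(1+\gamma U)^{-1}h\in X\setminus\{0\}$. By \eqref{eq:inter},
\[
\langle g,\phi_{j,k}\rangle=\langle g+\gamma Ug,\psi_{j,k}\rangle=\langle h,\psi_{j,k}\rangle=0
\]
for all $j,k$. So a small multiple of $\phi$ violates (i).
\end{proof}

\subsection{Kernels in Herz spaces}\label{s3.3}

Let $\chi_0$ be the characteristic function of $B(1)$, and let $\chi_m$ be that of $B(2^m)\setminus B(2^{m-1})$ for $m\ge1$.

\begin{definition}
Let $1\le p,q\le\infty$ and $\alpha\in\R$. The non-homogeneous Herz space $K_p^{\alpha,q}$ consists of the functions $f$ with $\{2^{m\alpha}\|f\chi_m\|_p\}_{m\ge0}\in\ell^q$.
\end{definition}

\begin{theorem}\label{thm:Herz}
Let $b>0$, $1<p<\infty$, $1\le q\le\infty$ and $\alpha\in\R$. The following conditions are equivalent.
\begin{enumerate}
\item[{\rm(i)}] $S_{2,b}(\phi)$ is dense in $L^p$ for every $\phi\in K_p^{\alpha,q}$ satisfying \eqref{eq:PS}.
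\item[{\rm(ii)}] Either $\alpha>n/p'$, or $\alpha=n/p'$ and $q=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
H\"older's inequality gives $\|P|\phi\chi_m|\|_{L^p(Q)}\le C2^{mn/p'}\|\phi\chi_m\|_p$. Under (ii) these numbers are summable, and Lemma \ref{lem:BL} applies.

Conversely, let $\Phi(x)=(1+|x|)^{-n}/\log(2+|x|)$. Then $2^{m\alpha}\|\Phi\chi_m\|_p\le C2^{m(\alpha-n/p')}/(m+1)$. If (ii) fails, then $\Phi\in K_p^{\alpha,q}$. Since $\Phi\notin L^1$, Theorem \ref{thm:B} gives a kernel violating (i).
\end{proof}

\subsection{Radial kernels}\label{s3.4}

When $n=1$, the kernel of Theorem \ref{thm:A} is radial. When $n\ge2$, the curvature of spheres limits the overlap of lattice translates, and the answer depends on the exponent.

\begin{theorem}\label{thm:C}
Let $n\ge2$, $a>1$ and $b>0$.
\begin{enumerate}
\item[{\rm(I)}] Let $p_+\le\max(2,n-2)$. Then $S_{a,b}(\phi)$ is dense in $L^{p(\cdot)}$ for every radial $\phi\in L^1\cap L^{p_+}$ with $\int\phi\ne0$.
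\item[{\rm(II)}] Let $n+1<p_0<\infty$. There exist a radial $\phi\in C_0\cap L^1$ with $\int\phi=1$ and $f\in C_{\rm c}^\infty$ such that $f$ lies outside the closure of $S_{a,b}(\phi)$ in $L^{p(\cdot)}$ whenever $p_-\ge p_0$.
\end{enumerate}
\end{theorem}

Part (I) rests on estimates for the periodization of a radial function, which occupy the next three lemmas. In high dimensions, $L^2$ estimates for periodizations averaged over rotations are due to Kovrijkine \cite{Kov}; see also Kolountzakis and Wolff \cite{KW}. For higher powers we sort tuples of lattice points by rank and index, as in the mean value formula of Rogers \cite{Rogers}.

Let $K$ be an integer $l\times n$ matrix with linearly independent rows $k_1,\dots,k_l$. Let $V(K)$ be the $l$-dimensional volume of the parallelepiped that they span. Let $\iota(K)$ be the index of $\sum\Z k_i$ in $\Z^n\cap\sum\R k_i$. By the Smith normal form, $\iota(K)$ is also the index in $\Z^l$ of the lattice generated by the columns of $K$.

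\begin{lemma}\label{lem:count}
Let $n\ge3$, $d=\max(2,n-2)$ and $1\le l\le d-1$. If $1\le r_0\le\min(r_1,\dots,r_l)$, then
\[
\sum_K\frac{\iota(K)^{d-1-l}}{V(K)}\le C_n\prod_{i=1}^lr_0\,r_i^{n-2}.
\]
The sum is over the matrices as above with $\big||k_i|-r_i\big|\le r_0$ for all $i$.
\end{lemma}

\begin{proof}
If $n=3$, then $l=1$, and we compare $\sum1/|k_1|$ with an integral. Let $n\ge4$, so that $d=n-2$ and $l\le n-3$.

Put $z_i=k_i/r_i$, so $|z_i|\le2$. Splitting the sum into $l!$ parts and relabelling, we may assume that, among $z_i,\dots,z_l$, the vector $z_i$ is farthest from the span of $z_1,\dots,z_{i-1}$. Let $t_i\le2$ be the least integer power of $2$ not smaller than this distance. Then $V(K)\asymp\prod r_it_i$.

For this ordering the Gram--Schmidt coefficients have modulus at most $1$. Hence the projection of $z_i$ onto the span of $z_1,\dots,z_{i-1}$ is a combination of these vectors with bounded coefficients. Rounding the coefficients, we find bounded numbers $\alpha_{ij}\in t_i\Z$ with $|z_i-\sum_{j<i}\alpha_{ij}z_j|\le Ct_i$. Thus every column of $K$ lies in the parallelepiped
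\[
\Pi=\Big\{y\in\R^l:\Big|\frac{y_i}{r_i}-\sum_{j<i}\alpha_{ij}\frac{y_j}{r_j}\Big|\le Ct_i\ \ (1\le i\le l)\Big\},\qquad|\Pi|\asymp\prod_ir_it_i .
\]
For given $t_1,\dots,t_l$ there are at most $C\prod t_i^{1-i}$ possible sets $\Pi$.

Let $\Lambda\subset\Z^l$ be the column lattice, of index $\iota$. The set $\Lambda\cap\Pi$ contains $l$ independent vectors, so $\Lambda$ has a fundamental domain inside $l\Pi$. Comparing volumes gives $\#(\Lambda\cap\Pi)\le(l+1)^l|\Pi|/\iota$. For given $\Pi$ and $\Lambda$, the first $n-2$ columns can therefore be chosen in at most $C(|\Pi|/\iota)^{n-2}$ ways.

The last two entries of $k_i$ then lie in a planar annulus or disc of area at most $4\pi r_0r_i$ and radius at most $2r_i$. This leaves at most $Cr_0r_i$ choices for them. Altogether the sum is at most
\[
C\prod_{i=1}^l\Big(r_0\,r_i^{n-2}\sum_{t_i}t_i^{\,n-2-i}\Big)\sum_\Lambda[\Z^l:\Lambda]^{-l-1}.
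\]
The dyadic sums over $t_i\le2$ converge because $i\le n-3$. By the Hermite normal form, the last sum equals $\zeta(2)\zeta(3)\cdots\zeta(l+1)$.
\end{proof}

\begin{lemma}\label{lem:high}
Let $n\ge3$ and $d=\max(2,n-2)$. If $\phi\in L^1\cap L^d$ is radial and non-negative, then $P\phi\in L^d(Q)$.
\end{lemma}

\begin{proof}
We may assume that $\phi=0$ on $B(1)$. Put $F=\phi+\phi^d\in L^1$.

Expand $(P\phi(x))^d$ as a sum over $d$-tuples of points $y_0,\dots,y_{d-1}\in x+\Z^n$. Consider a tuple whose affine hull has dimension $l$. Reorder it so that $\phi(y_0)$ is largest, and so that the matrix $K$ with rows $y_i-y_0$, $1\le i\le l$, has maximal $V(K)$. By Cramer's rule, each remaining $y_j-y_0$ is a combination of these rows with coefficients in $[-1,1]$. There are at most $3^l\iota(K)$ such integer points. Also
\[
\prod_{i=0}^{d-1}\phi(y_i)\le\phi(y_0)^{d-l}\prod_{i=1}^l\phi(y_i)\le\prod_{i=0}^lF(y_i).
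\]
Consequently
\[
(P\phi(x))^d\le PF(x)+C\sum_{l=1}^{d-1}\ \sum_{y_0,\dots,y_l}\iota(K)^{d-1-l}\prod_{i=0}^lF(y_i),
\]
where $y_0,\dots,y_l$ run over the affinely independent tuples in $x+\Z^n$. The summand is symmetric, so we may now restrict the sum to tuples in which $|y_0|$ is smallest. After integration over $Q$, it remains to bound
\begin{equation}\label{eq:Il}
\sum_K\iota(K)^{d-1-l}\int_{\{|x|\le\min_i|x+k_i|\}}F(x)\prod_{i=1}^lF(x+k_i)\dd x .
\end{equation}

Let $x'$ be the projection of $x$ onto the span of the rows. Put $h=|x-x'|$, $r_0=|x|$ and $r_i=|x+k_i|$. Then $r_0^2=|x'|^2+h^2$ and $2x'\cdot k_i=r_i^2-r_0^2-|k_i|^2$. After integration over the direction of $x-x'$, the measure ${\rm d}x$ becomes
\[
c\,h^{n-l-1}\dd h\dd x'=c\,\frac{h^{n-l-2}}{V(K)}\prod_{i=0}^lr_i\dd r_i .
\]
Here $h\le r_0$, $n-l-2\ge0$ and $||k_i|-r_i|\le r_0$. By Lemma \ref{lem:count}, the quantity \eqref{eq:Il} is at most $C\prod_{i=0}^l\int F(r_i)r_i^{n-1}\dd r_i\le C\|F\|_1^{l+1}$.
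\end{proof}

In the plane we need an arithmetic fact. Shiu's theorem \cite{Shiu}, applied to one quarter of the number of representations as a sum of two squares, shows that at most $Cy$ points $k\in\Z^2$ satisfy $x-y<|k|^2\le x$, provided $1\le x^{1/5}\le y\le x$. Hence
\begin{equation}\label{eq:Shiu}
\#\{k\in\Z^2:\big||k|^2-x\big|\le y\}\le C(y+x^{1/4})\qquad(x\ge0,\ y\ge1).
\end{equation}
In what follows, $\mu_s$ is the uniform probability measure on the sphere $|x|=s$.

\begin{lemma}\label{lem:plane}
If $\phi\ge0$ is radial on $\R^2$, then $\|P\phi\|_{L^2(Q)}\le C(\|\phi\|_1+\|\phi\|_2)$.
\end{lemma}

\begin{proof}
We may assume that $\phi\in L^2$ has compact support and vanishes on $B(1)$. Let $\lambda_m$ be the uniform probability density on $B(4^{-m})$. With $\chi_m$ as in Section \ref{s3.3}, put
\[
\phi^\flat=\sum_{m\ge1}(\phi\chi_m)*\lambda_m,\qquad\phi^\sharp=\phi-\phi^\flat .
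\]
The supports of the terms overlap boundedly, so $\|\phi^\flat\|_2+\|\phi^\sharp\|_2\le C\|\phi\|_2$.

\emph{The function $\phi^\flat$.} We have
\[
\|P\phi^\flat\|_{L^2(Q)}^2=\|\phi^\flat\|_2^2+\sum_{k\ne0}\phi^\flat*\phi^\flat(k).
\]
Write $\phi$ as a superposition of the measures $\mu_s$. For $m'\le m$ we have $\lambda_m*\lambda_{m'}\le C\delta^{-2}\chi_{B(\delta)}$ with $\delta=2\cdot4^{-m'}\le1/2$. Thus the last sum is at most $C\|\phi\|_1^2$ once we show that
\begin{equation}\label{eq:circles}
\delta^{-2}\sum_{k\ne0}(\mu_s*\mu_{s'})(k+B(\delta))\le C
\qquad\big(1\le s'\le s,\ \ (s')^{-2}/2\le\delta\le1/2\big).
\end{equation}

Put $b_\pm=(s\pm s')^2$ and $L=b_+-b_-=4ss'$. The measure $\mu_s*\mu_{s'}$ is rotation invariant. Under it, the variable $y=|x|^2$ lies in $[b_-,b_+]$ and has density
\[
\frac1{\pi\sqrt{(y-b_-)(b_+-y)}}\le CL^{-1/2}\sum_\pm|y-b_\pm|^{-1/2}.
\]
The disc $k+B(\delta)$ subtends an angle at most $C\delta/|k|$, and on it $|y-|k|^2|\le3\delta|k|$. So the left side of \eqref{eq:circles} is at most
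\[
CL^{-1/2}\sum_\pm\ \sum_{k\ne0,\ ||k|^2-b_\pm|\le CL}\big(\big||k|^2-b_\pm\big|+\delta|k|\big)^{-1/2}.
\]
By \eqref{eq:Shiu} and dyadic summation, the terms with $||k|^2-b_\pm|\ge1$ contribute at most $C(L^{1/2}+b_\pm^{1/4})\le CL^{1/2}$ to the inner sum. There are at most $C(1+b_\pm)^{1/4}$ other terms, and for them $|k|^2\asymp1+b_\pm$. They contribute at most $C\delta^{-1/2}\le Cs'\le CL^{1/2}$. This proves \eqref{eq:circles}.

\emph{The function $\phi^\sharp$.} Its Fourier transform $G$ is smooth and radial, and $G(0)=0$. Partition $\{|\xi|\ge1\}$ into annuli $\{t\le|\xi|<t+t^{-1/2}\}$. By \eqref{eq:Shiu}, each contains at most $Ct^{1/2}$ lattice points, which is comparable to its area. The one-dimensional Sobolev inequality in the radial variable gives
\begin{align*}
\|P\phi^\sharp\|_{L^2(Q)}^2=\sum_{k\ne0}|G(k)|^2
&\le C\int_{|\xi|\ge1}\Big(|G|^2+\frac{|\nabla G|^2}{|\xi|}\Big)\dd\xi\\
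&\le C\|\phi\|_2^2+C\sum_{i=1}^2\|x_i\phi^\sharp\|_{H^{-1/2}}^2 .
\end{align*}
For a Schwartz function $f$,
\[
\langle x_i\phi^\sharp,f\rangle=\sum_{m\ge1}\iint\phi(x)\chi_m(x)\lambda_m(x-y)\big(x_if(x)-y_if(y)\big)\dd y\dd x .
\]
On the support of the integrand we have $|x_if(x)-y_if(y)|\le|f(x)|+|y|\,|f(x)-f(y)|$ and $|y|^2\lambda_m(x-y)\le C|x-y|^{-3}$. By the Cauchy--Schwarz inequality,
\[
|\langle x_i\phi^\sharp,f\rangle|\le C\|\phi\|_2\Big(\|f\|_2^2+\iint\frac{|f(x)-f(y)|^2}{|x-y|^3}\dd y\dd x\Big)^{1/2}\le C\|\phi\|_2\|f\|_{H^{1/2}} .
\]
Hence $\|x_i\phi^\sharp\|_{H^{-1/2}}\le C\|\phi\|_2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}{\rm(I)}]
Put $d=\max(2,n-2)$ and $s=p_+$. The function $|\phi|\chi_{\{|\phi|\le1\}}$ belongs to $L^1\cap L^d$. By Lemmas \ref{lem:high} and \ref{lem:plane}, its periodization belongs to $L^d(Q)$.

Let $f=|\phi|\chi_{\{|\phi|>1\}}$. Then $f^s\in L^1$ and $f^{s/d}\in L^1\cap L^d$. Hence $P(f^s)\in L^1(Q)$ and $P(f^{s/d})\in L^d(Q)$. Define $\theta\in[0,1]$ by $1/s=1-\theta+\theta/d$. H\"older's inequality gives
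\[
Pf\le\big(P(f^s)\big)^{1-\theta}\big(P(f^{s/d})\big)^\theta\in L^s(Q).
\]
Thus $P|\phi|\in L^{p_+}(Q)$, and Lemma \ref{lem:BL} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}{\rm(II)}]
We use Lemma \ref{lem:crit} with $r=p_0'$ and $\psi_*=0$. The functions $\psi_i$ will be concentrated near the spheres $|x|^2\in\Z$, whose lattice translates meet at the lattice points.

Fix $0<\delta<1$ with $2\delta<n-n(n+1)/p_0$. Fix $L\ge1$ such that $\sum_{|k|>LR}|\rho_R(k)|\le1/4$ for all $R\ge1$. Choose disjoint compact intervals $J_i\subset(1,a)$, $i\ge-1$, of length $c(i+2)^{-2}$, and put $A_{-1}=\{|\xi|\in J_{-1}\}$.

For $i\ge0$ put $R=a^i$. Let $\nu$ be the integer power of $a$ with
\[
DR^{n+1-\delta}\le\nu<aDR^{n+1-\delta},
\]
where $D\ge1$ is a large constant independent of $i$. Let $A_i=\{|\xi|\in\nu J_i\}$. We write $C_i$ for quantities of the form $C(i+2)^C$. They are independent of $D$ until $D$ has been fixed.

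Choose real radial Schwartz functions $\Theta$ and $\Xi$ as follows. The function $\hat\Theta\ge0$ is supported where $|\xi|$ is in the middle half of $J_i$, and equals $1$ on the middle quarter. The function $\hat\Xi$ is supported where $|\xi|\in J_i$, and equals $1$ on the middle half. Taking rescaled copies of fixed bump functions in the radial variable, we have
\[
|\Theta(x)|+|\Xi(x)|\le C_i(1+|x|)^{-2n-1}.
\]
Put $F_0=\Theta(\nu\,\cdot)$ and $F_s=(s\nu)^{n-1}\mu_s*F_0$ for $s\ge1$. Since $\int(1+\nu|x-y|)^{-n}\dd\mu_s(y)\le C(s\nu)^{1-n}$, we have
\[
|F_s(x)|\le C_i\big(1+\nu\big||x|-s\big|\big)^{-n-1}.
\]
Recall that $\hat\mu_1(\xi)=c_n|\xi|^{-(n-1)/2}\big(\cos(2\pi|\xi|-(n-1)\pi/4)+O(|\xi|^{-1})\big)$ for $|\xi|\ge1$. Averaging the Fourier inversion formula over $|x|=s\ge1$, we get
\[
F_s(s)=(s\nu)^{n-1}\int\hat\Theta(\xi)\,\hat\mu_1(s\nu\xi)^2\dd\xi\ge c|J_i|-\frac C\nu\ge\frac c2|J_i|
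\]
if $D$ is large. Also $F_0(0)\ge c|J_i|$. For integers $m\ge0$, the radial function $f_m=F_{\sqrt m}/F_{\sqrt m}(\sqrt m)$ therefore equals $1$ on $|x|^2=m$, and
\begin{equation}\label{eq:fm}
|f_m(x)|\le C_i\big(1+\nu\big||x|-\sqrt m\big|\big)^{-n-1}.
\end{equation}

Define
\[
\psi_i=M\sum_{0\le m\le(LR)^2}\rho_R(\sqrt m)\,f_m,\qquad M=R^{n-2\delta}.
\]
The radii $\sqrt m$ in this sum are $c/R$-separated, there are at most $CR^2$ of them, and $\nu\ge R$. So \eqref{eq:fm} gives
\begin{equation}\label{eq:psii}
\|\psi_i\|_\infty\le C_iMR^{-n}=C_iR^{-2\delta},\qquad
\|\psi_i\|_1\le C_iMR/\nu\le C_iR^{-\delta}.
\end{equation}

Consider the sequence $e(k)=M^{-1}\psi_i(k)-\rho_R(k)$ on $\Z^n$. By the choice of $L$ and by \eqref{eq:fm},
\begin{align*}
\|e\|_{\ell^1}&\le\frac14+C_iR^{-n}\sum_{m\le(LR)^2}\ \sum_{|k|^2\ne m}\big(\nu\big||k|-\sqrt m\big|\big)^{-n-1}\\
&\le\frac14+C_i(R/\nu)^{n+1}.
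\end{align*}
Here we used $||k|-\sqrt m|\ge||k|^2-m|/(3LR)$ for $|k|\le2LR$, and $||k|-\sqrt m|\ge|k|/2$ otherwise. Now fix $D$ so large that $\|e\|_{\ell^1}\le1/2$ for every $i$.

Let $H\in L^1$ with $\spec H\subset B(1/(4R))$, and let $\star$ denote convolution on $\Z^n$. Poisson summation gives $\rho_R\star H=H$ on $\Z^n$. Hence the sequence
\[
z=\sum_{l\ge0}(-e)^{\star l}\star H
\]
satisfies $(\rho_R+e)\star z=z+e\star z=H$. By Lemma \ref{lem:band}(1), $\|z\|_{\ell^s}\le C\|H\|_s$ for $s=1,r$. Put
\[
G(x)=M^{-1}\sum_kz(k)\,\nu^n\Xi(\nu(x-k)).
\]
Then $\spec G\subset A_i$ and $G*\psi_i=M^{-1}\sum_kz(k)\psi_i(\cdot-k)$, which equals $H$ on $\Z^n$.

The periodization of $\nu^n|\Xi(\nu\,\cdot)|$ has mean at most $C_i$ and supremum at most $C_i\nu^n$. By \eqref{eq:synth}, condition (ii) of Lemma \ref{lem:crit} holds with
\[
\eta_i=C_iM^{-1}\nu^{n/p_0}\le C_iR^{\,2\delta-n+n(n+1)/p_0}.
\]
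Since $R=a^i$, the numbers $\eta_i$ and the bounds in \eqref{eq:psii} are summable.

Take $\omega=\gamma\rho_2$ with $\gamma>0$ so small that (iii) holds. Then $\phi=\gamma^{-1}(\omega+\sum_i\psi_i)$ is a radial function in $C_0\cap L^1$ with integral $1$. Lemma \ref{lem:crit} and Remark \ref{rem:red}(1) complete the proof.
\end{proof}

\begin{remark}
Two questions are not settled here. The first is the range $\max(2,n-2)<p\le n+1$ for radial kernels. The second is the exact decay condition for dilation factors other than $2$. The proof of Lemma \ref{lem:tower} uses the fact that the dilation maps the lattice into itself.
\end{remark}

\end{document}
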